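# A Short Convergence Proof for Differentially Private Consensus ADMM

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cao, Zhang, Poor and Tian bounded the mean-square error of a consensus ADMM whose broadcast signals are perturbed by Laplacian noise. We give a short, self-contained proof of their main theorem. The cost functions are assumed strongly convex with $L$-Lipschitz gradients, the regularizer is any real-valued convex function, and the penalty parameter $\rho$ is any positive number. The proof takes norms in the multiplier update, which yields a linear recursion for the error along every realization of the noise. It keeps the original rate and lowers the constant of the noise term from 4 to at most 1. The new bound is attained in a quadratic example with two iterations. For $\rho>2L$ and a data-independent initialization, we also prove the accompanying privacy guarantee and noise schedule, and we correct an exponent in the error bound stated for that schedule.**

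## I. Introduction

In the alternating direction method of multipliers (ADMM) for consensus optimization [2], a coordinator repeatedly broadcasts a signal that depends on the agents' private cost functions. Cao, Zhang, Poor and Tian [1] made these broadcasts differentially private [3] by adding Laplacian noise. Their main theorem [1, Theorem 2] treats smooth, strongly convex costs. It bounds the error by a geometrically decaying term plus a discounted sum of the noise magnitudes.

The proof outlined in [1] has three stages. It first derives an inequality between expected squared errors, in which the noise is paired with an auxiliary random vector. It then bounds that vector in terms of the unknown next error. Finally, it converts the resulting implicit inequality into a recursion.

In this paper, we obtain the recursion directly. Let $a_k$ and $b_k$ be the primal and scaled dual errors, and let $e_k^2=\|a_k\|^2+\|b_k\|^2$. The multiplier update can be written as

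$$a_{k+1}-b_{k+1}=(d-b_k)+\text{noise},$$

where $d$ is the coordinator's error. Smoothness and strong convexity of the costs show that the left side has length at least $qe_{k+1}$, for an explicit $q>1$. Convexity of the regularizer shows that $d-b_k$ has length at most $e_k$. Each estimate expands one square, and the triangle inequality joins them. The noise never enters an inner product, so the last two stages of [1] disappear. The argument also needs neither the lower bound on $\rho$ nor the growth condition on the regularizer's subgradients imposed in [1].

The proof is in Section III-B, which can be read independently of Section III-A. Theorems 1–3 below correspond to Theorems 1–3 of [1], and no result of [1] is used to prove them. Our comparisons refer to the accepted version of [1] and the proof outlines in it. We have not seen its supplementary file.

Related Works: Without noise, our recursion is the primal–dual contraction of Deng and Yin [4]; see [5] for a decentralized counterpart. Combining strong convexity with cocoercivity of the gradient is their idea. Cao and Liu [6, Proposition 1] prove such a contraction, for more general linear constraints, by summing the optimality inequalities and rearranging the sum with three-point identities.

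The closest treatments of perturbations that we know are those for drifting costs [6] and quantized messages [7]. They start from a noiseless contraction, relate the perturbed step to an exact one, and apply the triangle inequality. The last device is the one we use. Here, however, the noiseless theorem is not a prerequisite and no comparison step is needed. Keeping the two optimality inequalities separate gives the contraction and the noise bound in the same line.

Tracking sums and differences of primal and dual variables goes back to Minty [8], and underlies the Douglas–Rachford interpretation of ADMM [9], [10]. In that framework, Giselsson and Boyd [11] obtained tight noiseless rates. Cyffers, Bellet and Basu [12] analyzed other private ADMM algorithms using the stochastic fixed-point theory of [13]. These estimates concern the fixed-point variable and would still have to be transferred to the error measure of [1]. Our proof needs no such reformulation. Its ingredients are classical, and the contribution lies in their arrangement.

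## II. Problem Formulation and Algorithm

This section recalls the model and the algorithm of [1]. All norms are Euclidean.

### A. Regularized consensus optimization

Given costs $f_1,\dots,f_n:\mathbb R^p\to\mathbb R$ and a regularizer $g:\mathbb R^p\to\mathbb R$, the problem is

$$\underset{x\in\mathbb R^p}{\text{minimize}}\ \sum_{i=1}^n f_i(x)+g(x). \tag{1}$$

Agent $i$ keeps a local copy $x_i$ of the variable, the coordinator keeps a copy $z$, and $\lambda_i$ is the multiplier of the constraint $x_i=z$. A bar denotes an average over the agents.

### B. Differentially private ADMM

A database is a tuple $\mathcal D=(f_1,\dots,f_n)$ of functions from an admissible class $\mathcal F$. Fix $\delta>0$.

**Definition 1.** *Databases $\mathcal D$ and $\widetilde{\mathcal D}$ are adjacent if they agree outside one index $j$, and $\|\nabla f_j(x)-\nabla\widetilde f_j(x)\|\le\delta$ for all $x$.*

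**Definition 2** ([3]). *A randomized map $\mathcal M$ is $\epsilon$-differentially private if $\mathbb P(\mathcal M(\mathcal D)\in\mathcal S)\le e^\epsilon\,\mathbb P(\mathcal M(\widetilde{\mathcal D})\in\mathcal S)$ for all adjacent $\mathcal D,\widetilde{\mathcal D}$ and all measurable $\mathcal S$.*

**Algorithm 1** ([1]). Choose $\rho>0$, a number of iterations $K\ge1$, positive numbers $\alpha(2),\dots,\alpha(K)$, and initial values $x_i(0),\lambda_i(0)$. Set $v(1)=0$. Draw $v(2),\dots,v(K)\in\mathbb R^p$ independently, where $v(l)$ has density proportional to $e^{-\alpha(l)\|v\|}$. For $k=0,\dots,K-1$, compute

$$z(k+1)=\arg\min_z\Big\{g(z)+\frac{\rho n}{2}\big\|z-\bar x(k)-\bar\lambda(k)/\rho\big\|^2\Big\}, \tag{2}$$

$$\widehat z(k+1)=z(k+1)+v(k+1), \tag{3}$$

$$x_i(k+1)=\arg\min_x\Big\{f_i(x)+\frac\rho2\big\|x+\lambda_i(k)/\rho-\widehat z(k+1)\big\|^2\Big\}, \tag{4}$$

$$\lambda_i(k+1)=\lambda_i(k)+\rho\big(x_i(k+1)-\widehat z(k+1)\big). \tag{5}$$

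The adversary observes $\mathcal M(\mathcal D)=(\widehat z(1),\dots,\widehat z(K))$.

## III. Analysis of Privacy and Convergence

We use three assumptions. The convergence theorem needs only the first two.

**Assumption 1.** *There are constants $0<\tau\le L$ such that every $f\in\mathcal F$ is differentiable and satisfies, for all $x,y$,*

$$(\nabla f(x)-\nabla f(y))^{\mathsf T}(x-y)\ge\tau\|x-y\|^2,\qquad \|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|.$$

**Assumption 2.** *The function $g$ is convex.*

**Assumption 3.** $\rho>2L$.

These are weaker than the assumptions of [1]. That paper also requires subgradients of $g$ at $x$ and $y$ to differ by at most $G+M\|x-y\|$, where $G,M\ge0$ and $\rho>M/n$.

Under Assumptions 1 and 2, the first-order conditions for (2) and (4), the latter simplified by (5), are

$$\sum_{i=1}^n\big[\lambda_i(k)+\rho\big(x_i(k)-z(k+1)\big)\big]\in\partial g(z(k+1)), \tag{6}$$

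$$\lambda_i(k+1)=-\nabla f_i(x_i(k+1)). \tag{7}$$

Recall that $\partial g$ is monotone: if $h\in\partial g(x)$ and $h'\in\partial g(y)$, then adding the two subgradient inequalities gives $(h-h')^{\mathsf T}(x-y)\ge0$.

### A. Condition for Differential Privacy

Let $H$ be any number with

$$H\ge\frac{3\delta}{n(\rho-2L)}. \tag{8}$$

The constant $\frac{G}{\rho n-M}+\frac{3\delta\rho}{(\rho-2L)(\rho n-M)}$ used in [1] is one such number.

**Theorem 1.** *Let Assumptions 1–3 hold, and let the initial values be fixed independently of the database. Then Algorithm 1 is $\epsilon$-differentially private whenever $\sum_{l=2}^K\alpha(l)\le\epsilon/H$.*

*Proof.* Take adjacent databases that differ at agent $j$. Feed both runs the same broadcasts $\widehat z(1),\dots,\widehat z(t)$, where $1\le t<K$. Then the iterates of all agents other than $j$ coincide.

Let $y_k$ and $u_k$ be the differences between the two runs in $x_j(k)$ and $\lambda_j(k)/\rho$, and put $U=\max_{0\le k\le t}\|u_k\|$. We have $u_0=0$. For $1\le k\le t$, equations (5) and (7) give

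$$y_k=u_k-u_{k-1},\qquad \rho\|u_k\|\le L\|y_k\|+\delta\le2LU+\delta.$$

Hence $U\le\delta/(\rho-2L)$. Let $\Delta$ be the difference in $z(t+1)$. By (6) and monotonicity, $\Delta^{\mathsf T}(y_t+u_t-n\Delta)\ge0$, so

$$\|\Delta\|\le\|y_t+u_t\|/n\le3U/n\le H.$$

The first broadcast does not depend on the database. The remaining ones have joint density $C\prod_{l=2}^K e^{-\alpha(l)\|\widehat z(l)-z(l)\|}$, where $z(l)$ is computed from the database and the earlier broadcasts, and $C$ does not depend on the database. The two densities therefore have ratio at most $e^{H\sum_l\alpha(l)}\le e^\epsilon$ at every point. Integrating over $\mathcal S$ proves the claim. ∎

### B. Convergence Analysis

Under Assumptions 1 and 2, Problem (1) has a unique minimizer $\widehat x$. The optimal multipliers satisfy

$$\lambda_i^*=-\nabla f_i(\widehat x),\qquad \sum_{i=1}^n\lambda_i^*\in\partial g(\widehat x). \tag{9}$$

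The error measure of [1] is

$$\pi(k)=\mathbb E\sum_{i=1}^n\Big[\frac1{2\rho}\|\lambda_i(k)-\lambda_i^*\|^2+\frac\rho2\|x_i(k)-\widehat x\|^2\Big].$$

Fix any $\theta\in(0,1)$ and set

$$\beta=\min\Big\{\frac{2\theta\tau}{\rho},\frac{2\rho(1-\theta)}{L}\Big\},\qquad q=\sqrt{1+\beta},\qquad c=\frac q{\sqrt2}.$$

Since $\beta^2\le4\theta(1-\theta)\tau/L\le1$, we have $c\le1$.

We need the textbook cocoercivity inequality [14, Theorem 2.1.5]. Its standard proof is included for completeness.

**Lemma 1.** *If $f$ is convex with $L$-Lipschitz gradient and $r=\nabla f(x)-\nabla f(y)$, then $\|r\|^2\le L\,r^{\mathsf T}(x-y)$.*

*Proof.* The function $h(u)=f(u)-f(y)-\nabla f(y)^{\mathsf T}(u-y)$ is nonnegative, and its gradient is $L$-Lipschitz with $\nabla h(x)=r$. Integrating the gradient along a segment gives $0\le h(x-r/L)\le h(x)-\|r\|^2/(2L)$. Add the same inequality with $x$ and $y$ exchanged. ∎

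The following is the main theorem of [1], where it appears with 4 in place of $c$.

**Theorem 2.** *Let Assumptions 1 and 2 hold. For every $\rho>0$ and every initialization, Algorithm 1 satisfies*

$$\sqrt{\pi(K)}\le\frac{\sqrt{\pi(0)}}{q^K}+\frac{c\sqrt{n\rho p(p+1)}}{q^{K+2}}\sum_{l=2}^K\frac{q^l}{\alpha(l)}, \tag{10}$$

$$\sum_{i=1}^n\mathbb E\|x_i(K)-\widehat x\|^2\le\frac2\rho\,\pi(K). \tag{11}$$

*Proof.* Let $a_k,b_k\in\mathbb R^{np}$ have blocks $x_i(k)-\widehat x$ and $(\lambda_i(k)-\lambda_i^*)/\rho$, respectively, and put $e_k=(\|a_k\|^2+\|b_k\|^2)^{1/2}$. Then $\pi(k)=\frac\rho2\mathbb E[e_k^2]$, which gives (11).

Fix $k$. Let $d$ and $w$ consist of $n$ copies of $z(k+1)-\widehat x$ and of $v(k+1)$, respectively. The update (5) reads

$$a_{k+1}-b_{k+1}=(d-b_k)+w. \tag{12}$$

*Left side.* Put $s=-a_{k+1}^{\mathsf T}b_{k+1}$. By (7) and (9), the blocks of $-\rho b_{k+1}$ are $\nabla f_i(x_i(k+1))-\nabla f_i(\widehat x)$. Strong convexity gives $\|a_{k+1}\|^2\le\rho s/\tau$, and Lemma 1 gives $\|b_{k+1}\|^2\le Ls/\rho$. Thus $\beta e_{k+1}^2\le2\theta s+2(1-\theta)s=2s$, and

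$$\|a_{k+1}-b_{k+1}\|^2=e_{k+1}^2+2s\ge q^2e_{k+1}^2. \tag{13}$$

*Right side.* Monotonicity of $\partial g$, applied to (6) and (9), gives $d^{\mathsf T}(a_k+b_k-d)\ge0$. Thus

$$\|d-b_k\|^2=e_k^2-\|d-a_k\|^2-2d^{\mathsf T}(a_k+b_k-d)\le e_k^2. \tag{14}$$

Taking norms in (12) now yields

$$q\,e_{k+1}\le e_k+\sqrt n\,\|v(k+1)\|. \tag{15}$$

Since $v(1)=0$, iterating gives

$$e_K\le q^{-K}e_0+\sqrt n\sum_{l=2}^Kq^{\,l-K-1}\|v(l)\|. \tag{16}$$

In polar coordinates, $\|v(l)\|$ has density proportional to $r^{p-1}e^{-\alpha(l)r}$, so $\mathbb E\|v(l)\|^2=p(p+1)/\alpha(l)^2$. Apply the triangle inequality for the norm $(\mathbb E[X^2])^{1/2}$ to (16) and multiply by $\sqrt{\rho/2}$. The result is (10). ∎

**Remark 1.** *Inequality (15) holds for every realization of the noise. The proof uses neither independence nor zero mean, and the Laplacian law enters only through its second moment.*

It remains to distribute the privacy budget over the iterations. As in [1], this is an application of the Cauchy–Schwarz inequality.

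**Theorem 3.** *Let Assumptions 1–3 hold, let $K\ge2$, and let $H$ satisfy (8). Subject to $\sum_{l=2}^K\alpha(l)\le\epsilon/H$, the right side of (10) is minimized by*

$$\alpha^*(l)=\frac{\epsilon\,q^{(l-2)/2}(\sqrt q-1)}{H\,(q^{(K-1)/2}-1)},\qquad l=2,\dots,K. \tag{17}$$

*With this choice,*

$$\sqrt{\pi(K)}\le\frac{\sqrt{\pi(0)}}{q^K}+\frac{cH\sqrt{n\rho p(p+1)}}{\epsilon\,q\,(\sqrt q-1)^2}\Big(1-q^{-(K-1)/2}\Big)^2. \tag{18}$$

*Proof.* Let $S=\sum_{l=2}^Kq^{l/2}=q\,(q^{(K-1)/2}-1)/(\sqrt q-1)$. Then

$$S^2\le\Big(\sum_{l=2}^K\alpha(l)\Big)\Big(\sum_{l=2}^K\frac{q^l}{\alpha(l)}\Big)\le\frac\epsilon H\sum_{l=2}^K\frac{q^l}{\alpha(l)}.$$

Both inequalities are equalities for $\alpha(l)=\epsilon q^{l/2}/(HS)$, which is (17). Substituting $HS^2/\epsilon$ for the sum in (10) gives (18). ∎

The schedule (17) is that of [1, (21)]. The bound [1, (22)] has 4 in place of $c$, and it has $\sqrt q-1$ in the denominator where (18) has $(\sqrt q-1)^2$. The missing square appears to be a misprint, and it does not affect the main theorem. The next section shows that the bound without the square is false.

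## IV. Numerical Example

The following instance can be computed exactly. Let $f_i(x)=\frac\tau2\|x\|^2$, $L=\tau$, $g=0$ and $K=2$, and initialize all variables at zero. Choose $\theta=\rho^2/(\rho^2+\tau^2)$, so that $q^2=(\rho+\tau)^2/(\rho^2+\tau^2)$.

Here $\widehat x=0$, $\lambda_i^*=0$ and $\pi(0)=0$. The first iteration leaves all variables at zero, and the second gives

$$x_i(2)=\frac{\rho}{\rho+\tau}\,v(2),\qquad\lambda_i(2)=-\tau x_i(2).$$

Hence $e_2^2=n\|v(2)\|^2/q^2$ and

$$\sqrt{\pi(2)}=\frac{\sqrt{n\rho p(p+1)}}{\sqrt2\,q\,\alpha(2)}. \tag{19}$$

This equals the right side of (10). So the noise term in Theorem 2 cannot be multiplied by any universal factor smaller than one.

Now take $\rho=10\tau$ and $\alpha(2)=\alpha^*(2)=\epsilon/H$. All assumptions of [1] hold with $G=M=0$, and $q=11/\sqrt{101}$. The bound stated in [1, (22)], divided by the true value (19), is

$$\frac{4\sqrt2\,(\sqrt q-1)}{q}\approx0.24<1.$$

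That bound therefore fails on this instance, whereas (18) holds with equality.

## V. Conclusion

For smooth, strongly convex costs and a convex regularizer, the convergence theorem of [1] follows by estimating the two sides of the multiplier update separately. The argument holds for every $\rho>0$ and reduces the noise term by a factor of at least four. When $\rho>2L$ and the initialization does not depend on the data, the privacy guarantee and the noise schedule also have short proofs, with no further condition on the regularizer.
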